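\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm,fullpage}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\Zo}{Z_{\mathrm{ord}}}
\newcommand{\Zd}{Z_{\mathrm{deg}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{\textbf{An Uncertainty Principle for Many Bases and List Decoding of Exact Sparse Representations in Prime Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
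\maketitle

\begin{abstract}
List size bounds for sparse approximation that rest on coherence stop at sparsity about the square root of the dimension. We reach nearly the full dimension, for exact representations that draw their atoms from few bases of a classical dictionary. The dimension is a prime $p$, and the dictionary consists of the standard basis and the $p^{d-1}$ orthonormal bases of polynomial phases of degree at most $d$, where $2\le d<p$.

Suppose that a nonzero vector has $L$ representations, each with at most $(1-\eta)p$ atoms from at most $t$ bases, and that no atom occurs in more than $R$ of them. We prove that $L<8(t+1)R/\eta^2$ whenever $dt^2\le\eta^2p/6$. For $t=1$ we locate the threshold. A nonzero vector is $k$-sparse in at most $(p-d)/(p-d-k+1)$ bases if $k\le p-d$, but it can be $(p-d+j)$-sparse in $p^j$ bases for $1\le j<d$. For $k\le p-d$ and inputs over the $p$th cyclotomic field, a deterministic algorithm lists these bases in time polynomial in $p$ and the input length, uniformly in $d$. The bounds follow from an uncertainty principle for any number of sparse subspaces in different bases. They do not extend to approximation with constant error.
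\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mv A\in\C^{m\times N}$ be a redundant dictionary, whose columns (the \emph{atoms}) are unit vectors. The \emph{exact sparse representation problem} for a vector $\mv b\in\C^m$ asks for the solutions of
\begin{equation}\label{eq:exact}
\mv A\mv c=\mv b,\qquad \|\mv c\|_0\le k .
\end{equation}
If $\mv A$ has coherence $\mu$ and $k<(1+1/\mu)/2$, there is at most one solution~\cite{DE}. Abo Khamis, Gilbert, Ngo and Rudra~\cite{AGNR} proposed to study larger $k$ as a list decoding problem. They observed that one popular atom can make the list long for a trivial reason, and they bounded lists in which no atom is popular. Their bound allows approximation error. For exact representations it reads as follows.

\begin{thm}[\cite{AGNR}]\label{thm:agnr}
Let $0<\gamma<1$, $k>1$ and $24(\mu k)^{1-\gamma}\le1$. If \eqref{eq:exact} has $L$ solutions with distinct supports and no atom occurs in more than $L^\gamma$ of them, then $L\le\lceil 11^{1/(1-\gamma)}\rceil$.
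\end{thm}

This is an analogue of the Johnson bound. In coding theory the Johnson bound was overtaken by explicit codes that are list decodable up to capacity~\cite{GR}. For sparse representation the corresponding gap is quadratic. When $N\ge2m$ we have $\mu=\Omega(1/\sqrt m)$, so Theorem~\ref{thm:agnr} needs $k=O(\sqrt m)$. Counting dimensions, on the other hand, forces $L$ disjoint solutions only when $k>(1-1/L)m$. One would like to know whether the standard incoherent dictionaries have short lists all the way up to this second limit.

For two bases, arithmetic can do much better than coherence.

\begin{thm}[\cite{Tao}]\label{thm:tao}
If $p$ is prime and $\mv b\in\C^p$ is nonzero, then $\|\mv b\|_0+\|\hat{\mv b}\|_0\ge p+1$, where $\hat{\mv b}$ is the discrete Fourier transform.
\end{thm}

A statement about two representations cannot give a list bound beyond half the dimension. Fiorentino and Weigert~\cite{FW} extended Theorem~\ref{thm:tao} to the $p+1$ standard mutually unbiased bases, namely the standard basis and the bases of quadratic phases. Li~\cite{Li} recently determined the sharp bound on the total support size of a vector in these bases. These results concern phases of degree two, and each representation lies inside one basis. In a different direction, Dragotti and Lu~\cite{DL} list the representations over spikes and sines with $k=O(\sqrt m)$. Bourgain et al.~\cite{BDFKK} obtain unique and stable recovery for $k=m^{1/2+\epsilon_0}$, with a small $\epsilon_0>0$, from a selected set of quadratic phases.

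\paragraph{Our Contributions.}
We study the dictionary $\mv A_{p,d}$ in prime dimension $p$ that consists of the standard basis and all polynomial phases of degree at most $d$. It is a union of $p^{d-1}+1$ orthonormal bases, and its coherence is at most $(d-1)/\sqrt p$. We show that its lists stay short up to sparsity $(1-\eta)p$, provided that each representation is exact and uses few of the bases. Different representations may use different bases. The degree may be linear in $p$, in which case there are exponentially many bases and the coherence bound says nothing.

\paragraph{Our Results.}
Throughout, $2\le d<p$ and $\mv b\ne\mv 0$.
\begin{itemize}
\item If $dt^2\le\eta^2p/6$, then a list of representations of $\mv b$, each with at most $(1-\eta)p$ atoms from at most $t$ bases, has size less than $8(t+1)R/\eta^2$ when no atom occurs more than $R$ times (Theorem~\ref{thm:overlap}). For fixed $t$, $\eta$ and $d$ and large $p$, this gives a conclusion of the same form as Theorem~\ref{thm:agnr} at sparsity $(1-\eta)p$ in place of $O(\sqrt p)$.
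\item If $L$ representations use at most $t$ bases each and share no basis, then their total sparsity exceeds $(L-1)p-d\binom{Lt}{2}$ (Theorem~\ref{thm:disjoint}). The main term is the best possible.
\item For $t=1$ the threshold is $k=p-d$. If $d=\kappa p$ and $k\le(1-\kappa-\eta)p$, then $\mv b$ is $k$-sparse in at most $(1-\kappa)/\eta$ bases (Corollary~\ref{cor:single}). At $k=p-d+j$, with $1\le j<d$, there can be $p^j$ such bases. This is the shape of list decoding capacity for a code of rate $\kappa$.
\item For $t=1$, $k\le p-d$ and $\mv b$ with entries in $\Q(e^{2\pi i/p})$, the list can be computed in polynomial time (Theorem~\ref{thm:alg}). This is an instance of the algorithmic question raised in~\cite{AGNR}.
\end{itemize}
The list bounds all come from one inequality, Theorem~\ref{thm:main}. Informally, among sparse vectors that live in different bases, each independent linear relation costs about $p$ atoms.

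\paragraph{Our Techniques.}
Let $\omega=e^{2\pi i/p}$. Proofs of Theorem~\ref{thm:tao} and of the underlying theorem of Chebotar\"ev reduce modulo $\omega-1$~\cite{Tao,Fre}, and Li~\cite{Li} uses higher terms of the expansion in $\omega-1$. We use $d$ different reductions. The $e$th one magnifies the variable so that a phase $\omega^{ax^e+\cdots}$ becomes $\exp(aX^e)$ and its lower terms disappear. The bases then form a tree, in which level $e$ branches on the coefficient of $x^e$. At each node, a Wronskian inequality shows that the sparsity available to the children is bounded in total by that available to the parent. A convexity argument carries this bound from one level to the next.

The Wronskian step follows Guruswami and Kopparty's analysis of subspace designs~\cite{GK}. The idea of deriving list sizes from a statement about subspaces comes from work on folded Reed--Solomon and multiplicity codes, in particular that of Chen and Zhang~\cite{CZ}. In those settings the sparsity pattern is an order of vanishing to begin with. Here it is an arbitrary set of frequencies, and the reductions turn it into an order of vanishing.

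\paragraph{Organization of the paper.}
Section~\ref{sec:prelims} defines the dictionary and the list size. Section~\ref{sec:up} states the uncertainty principle, and Section~\ref{sec:lists} states the list bounds and the decoder. Section~\ref{sec:examples} gives examples that show the limits of these results, and Section~\ref{sec:open} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelims}

Fix a prime $p$ and an integer $2\le d<p$, and let $\omega=e^{2\pi i/p}$. We view vectors in $\C^p$ as functions on $\F_p$ and multiply them pointwise. For $\psi\in\F_p[x]$, we write $\omega^\psi$ for the function $x\mapsto\omega^{\psi(x)}$.

\begin{defn}[Polynomial phase dictionary]
Let $\cP_d=\{a_2x^2+\dots+a_dx^d: a_2,\dots,a_d\in\F_p\}$. For $\phi\in\cP_d$, let
\[
\cB_\phi=\{p^{-1/2}\,\omega^{\phi(x)+jx}: j\in\F_p\},
\]
and let $\cB_\infty$ be the standard basis. The dictionary $\mv A_{p,d}$ is the union of the orthonormal bases $\cB_\phi$ over $\phi\in\cP_d\cup\{\infty\}$. Below, a \emph{basis} of the dictionary means one of these.
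\end{defn}

The coherence of $\mv A_{p,d}$ is at most $(d-1)/\sqrt p$ by Weil's bound~\cite{Weil}. We will not need this fact. For $d=2$ the bases are the standard mutually unbiased bases.

\begin{defn}[Representations]
A \emph{representation} of $\mv b$ is a vector $\mv c$ with $\mv A_{p,d}\,\mv c=\mv b$. It \emph{uses} the atoms in its support and the bases that contain them. We say that $\mv b$ is \emph{$k$-sparse in $\cB_\phi$} if it lies in the span of $k$ atoms of $\cB_\phi$.
\end{defn}

\begin{defn}[List size]
Let $L_t(\mv A_{p,d},k,R)$ be the largest $L$ for which some $\mv b\neq\mv 0$ has $L$ representations with distinct supports such that each uses at most $k$ atoms and at most $t$ bases, and no atom is used by more than $R$ of them.
\end{defn}

For $t\ge k$ the restriction on bases is empty, and this is the quantity $L(\mv A,k,0,R)$ of~\cite{AGNR}.

\section{An Uncertainty Principle for Many Bases}\label{sec:up}

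\begin{thm}[Uncertainty principle for sparse subspaces]\label{thm:main}
Let $\Phi\subseteq\cP_d\cup\{\infty\}$ be nonempty. For each $\phi\in\Phi$, let $W_\phi\subseteq\C^p$ be a subspace of dimension $s_\phi\ge1$ that lies in the span of $k_\phi$ atoms of $\cB_\phi$. Put
\[
M=\sum_{\phi\in\Phi}s_\phi,\qquad s=\dim\sum_{\phi\in\Phi}W_\phi .
\]
Then
\begin{equation}\label{eq:main}
\sum_{\phi\in\Phi}s_\phi k_\phi\;\ge\;(M-s)(p-ds)+M-(d-1)\binom s2 .
\end{equation}
\end{thm}

Here $M-s$ is the dimension of the space of linear relations among the $W_\phi$. When all the $W_\phi$ are the same line, we obtain the following.

\begin{cor}[One vector in $L$ bases]\label{cor:up}
If $\mv b\ne\mv 0$ is $k_i$-sparse in the $i$th of $L$ distinct bases of $\mv A_{p,d}$, then
\[
k_1+\dots+k_L\ge(L-1)(p-d+1)+1 .
\]
If $L\ge2$ and one of the bases is $\cB_\infty$, then
\begin{equation}\label{eq:refined}
k_1+\dots+k_L\ge(L-1)(p-d+1)+d .
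\end{equation}
\end{cor}

Proposition~\ref{prop:threshold} shows that \eqref{eq:refined} is attained for every $d$ and every $2\le L\le p+1$.

\subsection{Relationship to known results}
\begin{itemize}
\item For $L=2$, inequality \eqref{eq:refined} gives $k_1+k_2\ge p+1$, which is Theorem~\ref{thm:tao}.
\item For $d=2$ and $L=p+1$, it gives the sharp total support bound $p^2-p+2$, which is due to Li~\cite{Li}. We claim no novelty for the case $d=2$, $s=1$. The extension to all degrees is what produces the threshold $p-d$. The extension to $s>1$ is what allows a representation to mix bases.
\item Theorem~\ref{thm:main} says in particular that the spans of arbitrary sets of atoms, one set from each basis, behave like a subspace design in the sense of~\cite{GK}. The inequality also resembles that of Brownawell and Masser for vanishing sums in function fields~\cite{BM}, with sparsity in the role of the number of zeros and poles.
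\end{itemize}

\section{List Sizes}\label{sec:lists}

\subsection{Representations in a single basis}

\begin{cor}[List size for $t=1$]\label{cor:single}
Let $1\le k\le p-d$. Every $\mv b\ne\mv 0$ is $k$-sparse in at most
\[
\frac{p-d}{p-d-k+1}
\]
bases of $\mv A_{p,d}$. In particular, if $d=\kappa p$, $\eta>0$ and $k\le(1-\kappa-\eta)p$, then there are at most $(1-\kappa)/\eta$ such bases.
\end{cor}

Trying every basis takes time at least $p^{d-1}$. The next result avoids this. We write an element of $\Q(\omega)$ by its rational coordinates in $1,\omega,\dots,\omega^{p-2}$.

\begin{thm}[List decoder for $t=1$]\label{thm:alg}
There is a deterministic algorithm that, given $d$, an integer $1\le k\le p-d$ and a nonzero $\mv b\in\Q(\omega)^p$, lists all bases of $\mv A_{p,d}$ in which $\mv b$ is $k$-sparse. Its running time is bounded by a fixed polynomial in $p$ and the bit length of $\mv b$.
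\end{thm}

\subsection{Representations that mix bases}

We first consider representations that share no basis.

\begin{thm}[Bound for representations in disjoint sets of bases]\label{thm:disjoint}
Let $\mv c_1,\dots,\mv c_L$ be representations of $\mv b\neq\mv 0$. If each uses at most $t$ bases and no basis is used by two of them, then
\[
\sum_{j=1}^L\|\mv c_j\|_0>(L-1)p-d\binom{Lt}{2}.
\]
Consequently, a family of such representations, each of sparsity at most
$\frac{L}{L+1}\,p-\frac12 d(L+1)t^2$, has at most $L$ members.
\end{thm}

The term $\frac{L}{L+1}p$ is the analogue of the generalized Singleton bound~\cite{ST}. Proposition~\ref{prop:count} shows that it cannot be increased. We now allow the representations to share both bases and atoms.

\begin{thm}[Bound on $L_t(\mv A_{p,d},k,R)$]\label{thm:overlap}
Let $0<\eta<1$, $t\ge 1$ and $R\ge1$. If $k\le(1-\eta)p$ and $dt^2\le\eta^2p/6$, then
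\[
L_t(\mv A_{p,d},k,R)<\frac{8(t+1)R}{\eta^2}.
\]
In particular, for $0<\gamma<1$, a list of $L$ such representations in which no atom occurs more than $L^\gamma$ times has $L<\bigl(8(t+1)/\eta^2\bigr)^{1/(1-\gamma)}$.
\end{thm}

\section{Examples}\label{sec:examples}

The first example holds in every dictionary.

\begin{prop}[Dimension count]\label{prop:count}
If $L$ linearly independent sets of atoms have total size greater than $(L-1)p$, then their spans share a nonzero vector. In particular, for $1\le k<p$, some $\mv b\ne\mv 0$ is $k$-sparse in $\lfloor(p-1)/(p-k)\rfloor$ bases of $\mv A_{p,d}$.
\end{prop}

Thus, for fixed $d$ and $\eta$, $k=(1-\eta)p$ and large $p$, Corollary~\ref{cor:single} determines the worst-case list size to within one. The next example shows that the range $k\le p-d$ in that corollary is the right one.

\begin{prop}[Long lists above $p-d$]\label{prop:threshold}
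For every $1\le j<d$, some $\mv b\ne\mv 0$ with at most $d-j+1$ nonzero entries is $(p-d+j)$-sparse in $\cB_\phi$ for at least $p^j$ polynomials $\phi\in\cP_d$. In particular, equality occurs in \eqref{eq:refined} for every $2\le L\le p+1$.
\end{prop}

The last two examples concern the two restrictions in Theorem~\ref{thm:overlap}.

\begin{prop}[Some restriction on $d$ and $t$ is needed]\label{prop:t}
If $d$ divides $p-1$ and $t=(p-1)/d+1$, then $L_t(\mv A_{p,d},t,1)\ge\lfloor p/t\rfloor$.
\end{prop}

For fixed $t$ these lists grow with $p$, and $dt\le2p$. So the hypothesis $dt^2\le\eta^2p/6$ cannot be relaxed to $dt\le2p$.

\begin{prop}[Exactness is needed]\label{prop:noise}
Fix $0<\eta<1/2$ and let $p$ be large. The unit vector $(\mv e_0-\mv e_1)/\sqrt2$ is, for every $\phi\in\cP_d$, within distance $O(\eta^{3/2})$ of a vector that is $\lfloor(1-\eta)p\rfloor$-sparse in $\cB_\phi$.
\end{prop}

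Hence, for any fixed approximation error, the list bounds fail once $\eta$ is a small enough constant and $p$ is large.

\section{Open Questions}\label{sec:open}

Theorem~\ref{thm:overlap} requires $t=O(\sqrt{p/d})$, while Proposition~\ref{prop:t} only gives an obstruction at $t\approx p/d$. We do not know where the truth lies, or whether the factor $t+1$ in the list size is needed. We also do not have a list decoder for $t>1$ in the range of that theorem.

Our results concern exact representations only. Proposition~\ref{prop:noise} uses all the bases $\cB_\phi$, and it leaves open whether some large explicit subfamily has short lists at linear sparsity and constant error.

\appendix

\section{Missing Proofs from Section~\ref{sec:up}}

\subsection{Reduction at level $e$}

Let $\lambda=\omega-1$. Real valuations extend along every field extension, so we may fix a valuation $v:\C\to\mathbb R\cup\{\infty\}$ that extends the $p$-adic valuation of $\Q$. We scale it so that $v(\lambda)=1$, and hence $v(p)=p-1$. Let $\cO=\{v\ge0\}$ and $\fm=\{v>0\}$. The residue field $\F=\cO/\fm$ has characteristic $p$.

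We identify a vector in $\C^p$ with the polynomial of degree less than $p$ that interpolates it at the integers $x=0,\dots,p-1$. For $1\le e\le d$, fix $\tau\in\C$ with $\tau^e=\lambda$, so that $v(\tau)=1/e$, and put $X=\tau x$. Let $\Lambda_e\subset\C^p$ be the $\cO$-span of $1,X,\dots,X^{p-1}$. It is a subring, and
\[
\Lambda_e=\cO[X]\Big/\Big(\prod_{j=0}^{p-1}(X-j\tau)\Big),\qquad
\Lambda_e/\fm\Lambda_e=\cQ:=\F[X]/(X^p).
\]
For a subspace $W\subseteq\C^p$, let $\ini_e(W)$ be the image of $W\cap\Lambda_e$ in $\cQ$. This is an $\F$-subspace, and $\ini_e$ preserves inclusions.

The \emph{order} and the \emph{degree} of a nonzero element of $\cQ$ are the least and the greatest $n<p$ for which the coefficient of $X^n$ is nonzero. By Gaussian elimination, the nonzero elements of an $s$-dimensional subspace $G\subseteq\cQ$ have exactly $s$ distinct orders and exactly $s$ distinct degrees. Define
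\[
\Zo(G)=\sum_{n\text{ an order of }G}(p-1-n),\qquad
\Zd(G)=\sum_{n\text{ a degree of }G}(p-1-n).
\]
Write a basis of $G$ as the rows of an $s\times p$ matrix with columns indexed by $0,\dots,p-1$. For a set $I$ of $s$ columns, let $\Sigma I$ be the sum of its elements. Using echelon bases, we see that among the sets $I$ with a nonzero minor, the least value of $\Sigma I$ is the sum of the orders of $G$ and the greatest is the sum of its degrees. In particular, $\Zd(G)\le\Zo(G)$.

\begin{lmm}[Change of level]\label{lem:level}
For every subspace $W\subseteq\C^p$ we have $\dim\ini_e(W)=\dim W$. If $1\le e<d$, then
\[
\Zd(\ini_{e+1}(W))\ge\Zo(\ini_e(W)).
\]
\end{lmm}
\begin{proof}
Let $s=\dim W\ge1$. Write a basis of $W$ in the monomials $x^n$, and let $\Delta_I$ be the $s\times s$ minors of the resulting matrix. In the monomials $X^n$, the minor on $I$ has valuation $v(\Delta_I)-\Sigma I/e$. Choose $I$ to minimize this quantity, and multiply the matrix on the left by the inverse of its submatrix on $I$. By Cramer's rule, the new matrix has entries in $\cO$. It also contains an identity block, so its rows generate $W\cap\Lambda_e$ over $\cO$ and reduce to a basis of $\ini_e(W)$. This proves the first claim. It also shows that the nonzero minors of $\ini_e(W)$ are exactly those on the sets that minimize $v(\Delta_I)-\Sigma I/e$.

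Let $I$ be a minimizer at level $e+1$ and $J$ a minimizer at level $e$. Then
\[
\frac{\Sigma I-\Sigma J}{e}\le v(\Delta_I)-v(\Delta_J)\le\frac{\Sigma I-\Sigma J}{e+1},
\]
so $\Sigma I\le\Sigma J$. Thus the sum of the degrees of $\ini_{e+1}(W)$ is at most the sum of the orders of $\ini_e(W)$.
\end{proof}

When the level $e$ is understood, we write
\[
E_a=\sum_{0\le j<p/e}\frac{a^jX^{ej}}{j!}\in\cQ .
\]
Only factorials of integers less than $p$ occur. We have $E_aE_{a'}=E_{a+a'}$, also when $a$ and $a'$ are indeterminates. Multiplication by $E_a$ does not change orders.

\begin{lmm}[Reduction of a phase]\label{lem:phase}
Let $\psi\in\F_p[x]$ have degree at most $e$, and let $a$ be its coefficient of $x^e$. Then $\omega^\psi$ lies in $\Lambda_e$ and reduces to $E_a$. Consequently, $\ini_e(\omega^\psi W)=E_a\cdot\ini_e(W)$ for every subspace $W$.
\end{lmm}
\begin{proof}
Lift $\psi$ to a polynomial of degree at most $e$ with nonnegative integer coefficients. On $\{0,\dots,p-1\}$ we have the finite expansion
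\[
\omega^{\psi(x)}=\sum_{j\ge0}\lambda^j\binom{\psi(x)}{j}.
\]
Note that $\lambda^jx^n=\tau^{ej-n}X^n$. If $ej<p$, then $\binom{\psi(x)}j$ is a polynomial over $\cO$ of degree at most $ej$, and its coefficient of $x^{ej}$ reduces to $a^j/j!$. So the $j$th term lies in $\Lambda_e$ and reduces to $a^jX^{ej}/j!$.

If $ej\ge p$, we use that $\binom{\psi(x)}j$ takes integer values. The differences of the points $0,\dots,p-1$ are units of $\cO$, so the interpolating polynomial has coefficients in $\cO$. Its degree is less than $ej$, so the $j$th term lies in $\fm\Lambda_e$.

The same argument applies to $-\psi$. Hence $\omega^\psi$ is a unit of $\Lambda_e$, and the last claim follows.
\end{proof}

\begin{lmm}[Reduction of sparse vectors]\label{lem:sparse}
Let $W\subseteq\C^p$ be a subspace.
\begin{enumerate}
\item[(a)] If $\phi\in\cP_d$ and $W$ lies in the span of $k$ atoms of $\cB_\phi$, then $\Zo(\ini_1(\omega^{-\phi}W))\ge(p-k)\dim W$.
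\item[(b)] If all vectors of $W$ vanish on a common set of $z$ points, then all orders of $\ini_e(W)$ are at least $z$.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) The space $\omega^{-\phi}W$ lies in $U=\operatorname{span}\{\omega^{jx}:j\in J\}$ for some $J\subseteq\F_p$ of size $k$. By Lemma~\ref{lem:phase}, $\ini_1(U)$ contains $E_j$ for $j\in J$. The matrix $(j^n/n!)_{j\in J,\,0\le n<k}$ is invertible over $\F$. So these $k$ elements form a basis of $\ini_1(U)$, and every nonzero element of $\ini_1(U)$ has order at most $k-1$.

(b) An element of $W\cap\Lambda_e$ is a polynomial in $\cO[X]$ of degree less than $p$ that is divisible by a monic product of $z$ factors $X-j\tau$. The quotient lies in $\cO[X]$, so the reduction is divisible by $X^z$.
\end{proof}

\subsection{The inequality at one node}

\begin{lmm}[Wronskian inequality]\label{lem:node}
Fix $1\le e\le d$ and a subspace $G\subseteq\cQ$ of dimension $s\ge1$. For $a$ in a subset of $\F_p$, let $G_a\subseteq G$ be a subspace of dimension $s_a$, and assume that $\sum_as_a\ge s$. Put $T(j)=j(ds-1)-d\binom j2$. Then
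\[
\Zo(G)-T(s)\;\ge\;\sum_a\bigl(\Zd(E_{-a}G_a)-T(s_a)\bigr).
\]
\end{lmm}
\begin{proof}
\emph{Step 1: splitting into residue classes.}
For $0\le\rho<e$, let $\cQ_\rho$ be the span of the monomials $X^n$ with $p-1-n\equiv\rho\pmod e$. Call a subspace \emph{graded} if it is the sum of its intersections with the $\cQ_\rho$. For any subspace $H$, let $\gr H$ be the direct sum over $\rho$ of the projections of $H\cap(\cQ_\rho\oplus\dots\oplus\cQ_{e-1})$ to $\cQ_\rho$.

The operation $\gr$ preserves dimensions and inclusions, and it fixes graded subspaces. It commutes with multiplication by $E_a$, because this multiplication maps each $\cQ_\rho$ onto itself. For graded $V$ we have $\gr(H\cap V)\subseteq(\gr H)\cap V$, and so $\dim((\gr H)\cap V)\ge\dim(H\cap V)$. Now
\begin{align*}
\Zd(H)&=\sum_{n=0}^{p-2}\dim\bigl(H\cap\operatorname{span}(1,\dots,X^n)\bigr),\\
\Zo(H)&=(p-1)\dim H-\sum_{n=1}^{p-1}\dim(H\cap X^n\cQ).
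\end{align*}
Therefore $\gr$ can only increase $\Zd$ and only decrease $\Zo$. Replacing $G$ by $\gr G$ and each $G_a$ by $\gr G_a$, we may assume that $G$ is graded.

\emph{Step 2: passing to polynomials in $a$.}
For $g=\sum_\alpha g_\alpha X^{p-1-\rho-e\alpha}\in\cQ_\rho$, define
\[
P_g(u)=\sum_\alpha g_\alpha\frac{(-u)^\alpha}{\alpha!}\in\F[u].
\]
The map $g\mapsto P_g$ is linear and injective, and $\deg P_g<p$. Since $P_g(u)$ is the coefficient of $X^{p-1-\rho}$ in $E_{-u}g$, we have $P_{E_{-a}g}(u)=P_g(u+a)$. For $g\ne0$ it follows that
\begin{align}
p-1-(\text{order of }g)&=\rho+e\deg P_g,\label{eq:ord}\\
p-1-(\text{degree of }E_{-a}g)&=\rho+e\cdot(\text{order of vanishing of }P_g\text{ at }a).\label{eq:deg}
\end{align}

Let $H_\rho=\{P_g:g\in G\cap\cQ_\rho\}$ and $\sigma_\rho=\dim H_\rho$. For $0\le i<\sigma_\rho$, let $\delta_{\rho,i}$ be the degrees of the nonzero elements of $H_\rho$, and let $\alpha_{a,\rho,i}$ be their orders of vanishing at $a$, both in increasing order. Note that $\alpha_{a,\rho,i}\ge i$.

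Suppose that $\sigma_\rho\ge1$. Up to a nonzero scalar, the Wronskian of a basis of $H_\rho$ does not depend on the basis. For a monic basis with distinct degrees, it has degree at most $\sum_i(\delta_{\rho,i}-i)$, and the coefficient in that degree is $\prod_{i<i'}(\delta_{\rho,i'}-\delta_{\rho,i})$. This is nonzero in $\F$, because the degrees are less than $p$. A basis with distinct orders of vanishing at $a$ shows that the Wronskian vanishes there to order at least $\sum_i(\alpha_{a,\rho,i}-i)$. Hence
\begin{equation}\label{eq:wr}
\sum_i(\delta_{\rho,i}-i)\ge\sum_a\sum_i(\alpha_{a,\rho,i}-i).
\end{equation}

\emph{Step 3: summing over the classes.}
List the $s$ distinct integers $\rho+ei$, for $0\le\rho<e$ and $0\le i<\sigma_\rho$, as $\beta_1>\dots>\beta_s$. Multiply \eqref{eq:wr} by $e$, sum over $\rho$, and use \eqref{eq:ord}. We get
\[
\Zo(G)-\sum_{l=1}^s\beta_l\ge\sum_a\sum_{\rho,i}\bigl[(\rho+e\alpha_{a,\rho,i})-(\rho+ei)\bigr].
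\]
Every bracket is nonnegative. By \eqref{eq:deg}, for fixed $a$ the numbers $\rho+e\alpha_{a,\rho,i}$ are the values $p-1-n$ as $n$ runs over the degrees of $E_{-a}G$. Keep only the $s_a$ brackets that correspond to degrees of the subspace $E_{-a}G_a$. This gives
\begin{equation}\label{eq:beta}
\Zo(G)-\sum_{l=1}^s\beta_l\ge\sum_a\Bigl(\Zd(E_{-a}G_a)-\sum_{l=1}^{s_a}\beta_l\Bigr).
\end{equation}

\emph{Step 4: the worst case for $\beta$.}
Put $\theta_l=d(s-l+1)-1$, so that $T(j)=\theta_1+\dots+\theta_j$. Let $m_l$ be the number of $a$ with $s_a\ge l$. The lemma follows from \eqref{eq:beta} once we show that
\begin{equation}\label{eq:abel}
\sum_{l=1}^s(m_l-1)(\theta_l-\beta_l)\ge0 .
\end{equation}
If one of the $\beta_l$ is at least $e$, then $\beta_l-e$ is also on the list. Hence $\beta_s\le e-1\le\theta_s$ and $\beta_l-\beta_{l+1}\le e\le\theta_l-\theta_{l+1}$. So the sequence $\theta_l-\beta_l$ is nonnegative and nonincreasing. For $j\le s$, the partial sum
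\[
\sum_{l\le j}(m_l-1)=\sum_a\min(s_a,j)-j
\]
is nonnegative, because either some $s_a\ge j$, or $\sum_a\min(s_a,j)=\sum_as_a\ge s$. Summation by parts now gives \eqref{eq:abel}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Phi'=\Phi\setminus\{\infty\}$. If $\Phi'$ is empty, then $M=s$ and \eqref{eq:main} holds because $k_\infty\ge1$. So assume that $\Phi'$ is nonempty.

For $1\le e\le d$, a \emph{cluster of level $e$} is a class of $\Phi'$ under the equivalence relation $\deg(\phi-\phi')\le e$. The clusters of level $1$ are singletons, and the only cluster of level $d$ is $\Phi'$. For a cluster $C$, put
\[
W_C=\sum_{\phi\in C}W_\phi,\qquad s_C=\dim W_C,\qquad M_C=\sum_{\phi\in C}s_\phi,\qquad N_C=\sum_{\phi\in C}s_\phi(p-k_\phi).
\]
We claim that for every cluster $C$ of level $e$ and every $\psi\in C$,
\begin{equation}\label{eq:claim}
\Zo\bigl(\ini_e(\omega^{-\psi}W_C)\bigr)\ge N_C-(M_C-s_C)(ds_C-1)-d\binom{s_C}{2}.
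\end{equation}

For $e=1$ we have $M_C=s_C$, and the claim follows from Lemma~\ref{lem:sparse}(a). Let $e\ge2$. Split $C$ into clusters $C_a$ of level $e-1$ according to the coefficient $a$ of $x^e$ in $\phi-\psi$. Write $W_a,s_a,M_a,N_a$ for the data of $C_a$, and choose $\psi_a\in C_a$. Put
\[
G=\ini_e(\omega^{-\psi}W_C),\qquad G_a=\ini_e(\omega^{-\psi}W_a)\subseteq G .
\]
These spaces have dimensions $s_C$ and $s_a$ by Lemma~\ref{lem:level}, and $\sum_as_a\ge s_C$. Lemma~\ref{lem:phase} gives $E_{-a}G_a=\ini_e(\omega^{-\psi_a}W_a)$. By Lemma~\ref{lem:level} and induction,
\[
\Zd(E_{-a}G_a)\ge\Zo\bigl(\ini_{e-1}(\omega^{-\psi_a}W_a)\bigr)\ge N_a-(M_a-s_a)(ds_C-1)-d\binom{s_a}2,
\]
where we also used $s_a\le s_C$ and $M_a\ge s_a$. Subtracting $T(s_a)=s_a(ds_C-1)-d\binom{s_a}2$ from the right side leaves $N_a-M_a(ds_C-1)$. So Lemma~\ref{lem:node} gives
\[
\Zo(G)\ge T(s_C)+N_C-M_C(ds_C-1),
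\]
which is \eqref{eq:claim}.

Now take $C=\Phi'$ and $e=d$. Write $W',s',M',N'$ for its data, and let $G=\ini_d(\omega^{-\psi}W')$ for some $\psi\in\Phi'$. If $\infty\in\Phi$, let $r=\dim(W'\cap W_\infty)$ and $z=p-k_\infty$. Otherwise let $r=z=s_\infty=0$. In both cases
\[
s=s'+s_\infty-r,\qquad M-s=M'-s'+r,\qquad z\le p-1 .
\]
By Lemma~\ref{lem:sparse}(b), at least $r$ of the $s'$ distinct orders of $G$ are at least $z$. So the sum of the orders is at least
\[
rz+\binom r2+\binom{s'-r}2=rz+\binom{s'}2-r(s'-r).
\]
Combining this with \eqref{eq:claim}, we get
\[
N'+rz\le s'(p-1)+(M'-s')(ds'-1)+(d-1)\binom{s'}2+r(s'-r).
\]
Adding the inequality $(s_\infty-r)z\le(s_\infty-r)(p-1)$ gives
\begin{equation}\label{eq:final}
\sum_{\phi\in\Phi}s_\phi(p-k_\phi)\le s(p-1)+(M'-s')(ds'-1)+(d-1)\binom{s'}2+r(s'-r).
\end{equation}
Since $s'\le s$ and $r(s'-r)\le r(ds-1)$, the right side is at most
\[
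s(p-1)+(M-s)(ds-1)+(d-1)\binom s2 .
\]
Rearranging yields \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:up}}

Take $W_\phi=\C\mv b$ for each of the $L$ bases, so that $s=1$ and $M=L$. The first inequality is then \eqref{eq:main}. If $L\ge2$ and $\cB_\infty$ is one of the bases, then $s'=r=1$ and $M'=L-1$ in \eqref{eq:final}. This gives $\sum_i(p-k_i)\le p-1+(L-2)(d-1)$, which is \eqref{eq:refined}. \qed

\section{Missing Proofs from Section~\ref{sec:lists}}

\subsection{Proof of Corollary~\ref{cor:single}}

If $\mv b$ is $k$-sparse in $L\ge1$ bases, then Corollary~\ref{cor:up} gives $Lk\ge(L-1)(p-d+1)+1$. This is the same as $L(p-d-k+1)\le p-d$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

A \emph{node of level $e$}, for $1\le e\le d$, is a polynomial $\psi=\sum_{e<i\le d}a_ix^i$ over $\F_p$. The root is the zero polynomial at level $d$. A node $\psi$ of level $e\ge2$ has the $p$ children $\psi+ax^e$ at level $e-1$. The nodes of level $1$ are the elements of $\cP_d$. Define the \emph{score} of a node of level $e$ by
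\[
S_e(\psi)=\Zo\bigl(\ini_e(\C\,\omega^{-\psi}\mv b)\bigr),
\]
and call the node \emph{live} if its score is at least $p-k$.

The algorithm starts at the root and expands only live nodes. For each live node $\phi$ of level $1$, it computes the coefficients of $\mv b$ in $\cB_\phi$ (up to the factor $\sqrt p$) and outputs $\phi$ if at most $k$ are nonzero. It tests $\cB_\infty$ directly.

\emph{Correctness.} Let $\psi$ have level $e\ge2$, and let $G=\ini_e(\C\,\omega^{-\psi}\mv b)$. By Lemmas~\ref{lem:level} and~\ref{lem:phase},
\begin{equation}\label{eq:score}
S_{e-1}(\psi+ax^e)\le\Zd(E_{-a}G)\le\Zo(E_{-a}G)=S_e(\psi).
\end{equation}
So the parent of a live node is live. If $\mv b$ is $k$-sparse in $\cB_\phi$, then $\phi$ is live by Lemma~\ref{lem:sparse}(a). Hence the algorithm reaches it.

\emph{Number of nodes.} Give a live node the weight $S_e(\psi)-(d-1)$, which is at least $p-k-d+1\ge1$. Suppose that $\psi$ has a live child. Apply Lemma~\ref{lem:node} with $s=1$ and with $G_a=G$ for each live child $\psi+ax^e$. Together with the first inequality in \eqref{eq:score}, it shows that the total weight of the live children is at most the weight of $\psi$. The root has weight at most $p-d$. So each level has at most $p-d$ live nodes, and the algorithm computes at most $dp^2$ scores.

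\emph{Computing a score.} Interpolate $\omega^{-\psi}\mv b$ as $\sum_{n<p}y_nx^n$ with $y_n\in\Q(\omega)$. Then $S_e(\psi)=p-1-n$, where $n$ is the least minimizer of $v(y_n)-n/e$. The prime $p$ is totally ramified in $\Q(\omega)$, so $v(y_n)$ is the exponent of $p$ in the norm of $y_n$. This norm is the determinant of a $(p-1)\times(p-1)$ rational matrix. Each score is computed afresh from $\mv b$ by rational linear algebra of polynomial size. \qed

\subsection{Proof of Theorem~\ref{thm:disjoint}}

We prove a lemma that also serves for Theorem~\ref{thm:overlap}.

\begin{lmm}\label{lem:reps}
Let $\mv c_1,\dots,\mv c_n$ be representations of $\mv b\ne\mv 0$, not necessarily distinct, each of which uses at most $t$ bases. Let $\Phi_j$ index the bases used by $\mv c_j$, and let $k_{j,\phi}$ be the number of atoms of $\cB_\phi$ that it uses. Let $r$ be the dimension of the span of the differences $\mv c_j-\mv c_1$. Then
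\begin{equation}\label{eq:reps}
\sum_{i=1}^n\sum_{j=1}^n\sum_{\phi\in\Phi_i}k_{j,\phi}>rp-d\binom{nt}2 .
\end{equation}
\end{lmm}
\begin{proof}
Write $\mv b=\sum_\phi\mv y_{j,\phi}$, where $\mv y_{j,\phi}$ is the contribution of the atoms of $\cB_\phi$ to the representation $\mv c_j$. This contribution is nonzero exactly when $\phi\in\Phi_j$. For $\phi\in\Phi=\bigcup_j\Phi_j$, let $W_\phi$ be the span of $\mv y_{1,\phi},\dots,\mv y_{n,\phi}$. In the notation of Theorem~\ref{thm:main}, we have $s_\phi\le|\{i:\phi\in\Phi_i\}|$, and we may choose $k_\phi\le\sum_jk_{j,\phi}$. So $1\le M\le nt$, and the left side of \eqref{eq:reps} is at least $\sum_\phi s_\phi k_\phi$.

The summation map $\bigoplus_\phi W_\phi\to\C^p$ has a kernel of dimension $M-s$. This kernel contains the tuples $(\mv y_{j,\phi}-\mv y_{1,\phi})_\phi$. They span a space of dimension $r$, because a coefficient vector is determined by its contributions. Hence $M-s\ge r$. Finally, $s(M-s)+\binom s2\le\binom M2$, so Theorem~\ref{thm:main} gives
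\[
\sum_\phi s_\phi k_\phi\ge(M-s)p+M-d\binom M2>rp-d\binom{nt}2 .\qedhere
\]
\end{proof}

In Theorem~\ref{thm:disjoint}, the vectors $\mv c_j$ are nonzero and have disjoint supports, so $r=L-1$. The terms of \eqref{eq:reps} with $i\ne j$ vanish, and those with $i=j$ add up to $\sum_j\|\mv c_j\|_0$. This proves the inequality. Applying it to $L+1$ representations of sparsity at most $k$ gives $(L+1)k>Lp-d(L+1)^2t^2/2$, which proves the second statement. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

Consider a list of $L$ representations as in the definition of $L_t(\mv A_{p,d},k,R)$, and put $\delta=R/L$. Let $n=\lceil2/\eta\rceil$. Draw $\mv c_1,\dots,\mv c_n$ independently and uniformly from the list. Each fixed atom is used by $\mv c_j$ with probability at most $\delta$. We take expectations in \eqref{eq:reps}.

The terms with $i=j$ add up to at most $nk$. For $i\ne j$, the bases in $\Phi_i$ contain at most $tp$ atoms, and $\mv c_j$ is independent of $\mv c_i$. So the expectation of $\sum_{\phi\in\Phi_i}k_{j,\phi}$ is at most $tp\delta$.

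Next, order the atoms, and call $j$ \emph{private} if the first atom used by $\mv c_j$ is used by no $\mv c_i$ with $i\ne j$. Each $j$ is private with probability at least $1-(n-1)\delta$. The vectors with private indices are linearly independent, so $r$ is at least the number of private indices minus one. Thus the expectation of $r$ is at least $n-1-n(n-1)\delta$. Altogether,
\[
nk+n(n-1)tp\delta>\bigl(n-1-n(n-1)\delta\bigr)p-\frac{dn^2t^2}{2}.
\]
Dividing by $np$ and using $k\le(1-\eta)p$, we obtain
\[
\eta<\frac1n+(n-1)(t+1)\delta+\frac{dnt^2}{2p}.
\]
We have $1/n\le\eta/2$, $n-1<2/\eta$ and $n\le3/\eta$. By the hypothesis $dt^2\le\eta^2p/6$, the last term is at most $\eta/4$. Hence $\eta/4<2(t+1)\delta/\eta$, that is, $L<8(t+1)R/\eta^2$. Taking $R=L^\gamma$ gives the final statement. \qed

\section{Missing Proofs from Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:count}}

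The codimensions of the $L$ spans add up to less than $p$, so their intersection is nonzero. For the second statement, take $k$ atoms from each of $L=\lfloor(p-1)/(p-k)\rfloor$ bases. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

Choose $Z\subseteq\F_p$ with $|Z|=d-j+1\ge2$. By counting dimensions, some nonzero $\mv b$ supported on $Z$ has at least $d-j$ vanishing Fourier coefficients. There are $p^j$ polynomials $\psi$ of degree at most $d$ that vanish on $Z$. For each of them, $\omega^{-\psi}\mv b=\mv b$. Let $\phi\in\cP_d$ be $\psi$ with its constant and linear terms removed. Then $\omega^{-\phi}\mv b$ is a scalar multiple of a modulation of $\mv b$, so $\mv b$ is $(p-d+j)$-sparse in $\cB_\phi$. Different $\psi$ give different $\phi$, because a nonzero polynomial of degree at most one cannot vanish on $Z$.

For $j=1$, take $\cB_\infty$ and $L-1$ of these $p$ bases. The total sparsity is at most $d+(L-1)(p-d+1)$, so equality holds in \eqref{eq:refined}. \qed

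\subsection{Proof of Proposition~\ref{prop:t}}

The polynomial $x^d$ takes exactly $t$ values $u$ on $\F_p$. For any $t$ consecutive values of $a$, the matrix $(\omega^{au})_{a,u}$ is a Vandermonde matrix up to a scaling of its columns, and so it is invertible. The corresponding $t$ atoms $p^{-1/2}\omega^{ax^d}$ therefore span all functions of $x^d$. One such function is $\mv e_0$. There are $\lfloor p/t\rfloor$ disjoint blocks of $t$ consecutive values of $a$, and they give representations of $\mv e_0$ with disjoint supports. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

The squared moduli of the coefficients of $(\mv e_0-\mv e_1)/\sqrt2$ in $\cB_\phi$ are the numbers $|1-\omega^u|^2/(2p)$, as $u$ runs over $\F_p$. Let $h=\lceil\eta p/2\rceil$, and discard the $2h+1$ coefficients with $|u|\le h$. At most $(1-\eta)p$ coefficients remain. Since $|1-\omega^u|\le2\pi|u|/p$, the squared error is at most $2\pi^2h^2(2h+1)/p^3=O(\eta^3)$. \qed

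\end{document}
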